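\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\spanv}[1]{\mathrm{sp}(#1)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\st}{st}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof that Value Iteration Converges\\ Faster than the Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mustafin, Pakharev, Olshevsky and Paschalidis proved that if a Markov Decision Process (MDP) has a unique optimal policy, and its transition matrix $P^*$ is irreducible and aperiodic, then $N$ steps of Value Iteration (VI) shrink the span of the error by a factor $\gamma^N\tau$ with $\tau<1$. Here $\gamma$ is the discount factor and $N$ is an exponent for which $(P^*)^N$ is positive. We prove this theorem in a few lines, by bounding the largest and the smallest error separately. The proof uses neither the uniqueness of the optimal policy nor the gap between optimal and non-optimal actions. It gives $\tau=1-\omega$, where $\omega$ is the smallest entry of $(P^*)^N$, for every initial vector.
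\end{abstract}

\section{Introduction}

\subsection{History of the Subject and Previous Work}

Value Iteration goes back to Bellman \cite{bellman}. Its error contracts by the discount factor $\gamma$ at every step. The greedy policy, however, ignores a constant added to all values. The relevant measure of the error is therefore its span, the difference between its largest and smallest entries, and the span often decays much faster.

Classical explanations of this effect are of two kinds. The first makes the Bellman operator a multi-step span contraction through conditions on the transitions of all policies \cite{white,fst,puterman}. The second is asymptotic. Morton and Wecker \cite{morton} showed that for a unique optimal policy the eventual rate is governed by $\gamma$ times the modulus of its subdominant eigenvalue. Lee \cite{lee} recently obtained bounds of both kinds from joint spectral radii. In the undiscounted case, Schweitzer and Federgruen \cite{sf} proved that VI converges geometrically whenever it converges, and gave conditions for a uniform rate.

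The theorem we reprove is the main result of Mustafin, Pakharev, Olshevsky and Paschalidis \cite[Theorem 5.2]{source}. It assumes mixing of the optimal policy only, yet it applies to the first $N$ steps from any initial vector. An earlier version appears in \cite{connected}, and an extension to unichain optimal policies in \cite{revisiting}. The three proofs follow the same route:
\begin{enumerate}
\item Each update is written as multiplication by a matrix that interpolates, row by row, between the optimal and the current greedy transition matrices.
\item The interpolation weights are bounded below using the action gap.
\item The product of $N$ such matrices is bounded below entrywise.
\item A rank-one part is split off from this product.
\end{enumerate}
The weighted $L^2$ analysis in \cite{aps} starts from the same interpolation.

Closest in spirit among recent works is that of Zurek and Chen \cite[Lemma C.2]{zurek} on average-reward MDPs. From one irreducible optimal policy they bound the error by the Bellman residual, with no dependence on a gap. This gives them geometric rates for relaxed VI and for a restarted Halpern iteration.

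\subsection{Motivation and Contribution}

The four steps above show that mixing both lowers the largest error and raises the smallest one. Only the first effect is delicate, because non-optimal actions can hold the largest error up. Our observation is that the theorem does not need it. The smallest error rises under the optimal policy alone, and maximizing over further actions can only help.

This leads to the following contributions:
\begin{itemize}
\item We prove the theorem without any of the four steps (Theorem \ref{thm:main}). The uniqueness assumption disappears, and $\tau$ no longer depends on the action gap or on the initial vector.
\item We derive the iteration bound and the learning-rate theorem of \cite{source} as corollaries.
\item The statement in \cite{source} asserts only that $\tau\in(0,1)$, but its proof produces a gap-dependent value. In Appendix \ref{app:gap} one further comparison gives a constant at least as good, so nothing is lost quantitatively.
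\end{itemize}

The individual ingredients are known. The lower bound in \eqref{eq:one_step} below is used in \cite{connected,source}. It is the subgradient inequality at a fixed point, a standard tool for convex monotone maps \cite{akian}. The upper bound is the textbook estimate behind the $\gamma$-contraction. Inequality \eqref{eq:average} is one half of the classical convergence argument for a positive stochastic matrix \cite[Section 4.1]{kemeny}. What we add is that these facts already prove the theorem. We have not compared our argument with the undiscounted proofs in \cite{sf}, and claim no priority for uniform rates in that setting.

\section{Mathematical setting}

\subsection{Basic MDP setting}

We keep the notation of \cite{source}. There are $n\ge2$ states (for $n=1$ all spans vanish), finitely many actions, and a discount factor $\gamma\in(0,1)$. An action $a$ belongs to one state $\st(a)$. It has a reward $r^a$ and a row vector $p^a$ of transition probabilities. A policy $\pi$ selects one action in each state, which determines a reward vector $r^\pi$, a stochastic matrix $P^\pi$, and values $V^\pi=\sum_{k\ge0}(\gamma P^\pi)^k r^\pi$. Vector inequalities are entrywise, $\one$ is the all-ones vector, and $\spanv{V}=\max V-\min V$.

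Fix an optimal policy $\pi^*$, with transition matrix $P^*$ and values $V^*$. A policy $\pi$ is \textbf{$\epsilon$-optimal} if $V^*-V^\pi<\epsilon\one$. The only fact about MDPs that we quote is the Bellman optimality equation \cite[Section 6.2]{puterman}: the operator
\[
(TV)(s)=\max_{a:\,\st(a)=s}\,\bigl(r^a+\gamma p^aV\bigr)
\]
satisfies $TV^*=V^*$, and for $V=V^*$ the maximum is attained at $a=\pi^*(s)$.

To \textbf{normalize} the MDP, replace each reward $r^a$ by its advantage $r^a+\gamma p^aV^*-V^*(\st(a))$, and each value vector $V$ by the error $V-V^*$. For all actions at a state $s$, this lowers $r^a+\gamma p^aV$ by the same amount $V^*(s)$. Hence the new operator maps $V-V^*$ to $TV-V^*$, and maximizing actions and differences of value vectors are unchanged. By the optimality equation, the new rewards satisfy
\begin{equation}\label{eq:normal}
r^a\le0\ \text{ for every action } a,\qquad r^a=0\ \text{ for } a\in\pi^*.
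\end{equation}

\textbf{Note:} As in \cite{source}, all statements below concern the normalized MDP. For the original MDP, read $\spanv{V_t}$ as $\spanv{V_t-V^*}$.

\subsection{Algorithms}

\textbf{Standard} VI starts from an arbitrary $V_0\in\mathbb{R}^n$ and sets $V_{t+1}=TV_t$. Under the \textbf{span-based stopping criterion} it halts at the first $t\ge1$ with $\spanv{V_t-V_{t-1}}\le\epsilon(1-\gamma)/\gamma$. It then returns a greedy policy, that is, one attaining the maxima in $TV_t$. VI with \textbf{learning rate} $\alpha\in(0,1)$ uses the update $V_{t+1}=(1-\alpha)V_t+\alpha TV_t$ instead.

\section{Analysis of Value Iteration}

\subsection{Our Approach}

We use the assumption of \cite{source} with uniqueness removed.

\begin{assumption}\label{ass:mixing}
Some optimal policy $\pi^*$ has an irreducible and aperiodic transition matrix $P^*$.
\end{assumption}

All we need to know about a step of standard VI is that
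\begin{equation}\label{eq:one_step}
\gamma P^*V_t\;\le\;V_{t+1}\;\le\;\gamma\,(\max V_t)\,\one .
\end{equation}
Both bounds come from \eqref{eq:normal}. The left one holds because the action $\pi^*(s)$ takes part in the maximum and has reward $0$. The right one holds because no reward is positive and an average of the entries of $V_t$ is at most $\max V_t$. Neither bound mentions the actions that the algorithm selects, so each can be iterated on its own.

\subsection{Convergence Analysis}

Assumption \ref{ass:mixing} says that some power $(P^*)^N$ has only positive entries; $N=n^2-2n+2$ always works \cite{holladay}. Fix any such $N$ and let $\omega\in(0,1/n]$ be the smallest entry of $(P^*)^N$. These are the same $N$ and $\omega$ as in \cite{source}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:mixing}, standard VI satisfies, for every $V_0$,
\[
\spanv{V_N}\le\gamma^N\tau\,\spanv{V_0},\qquad\text{where }\ \tau=1-\omega\in(0,1).
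\]
\end{theorem}

\begin{proof}
Since $P^*$ is nonnegative, iterating each side of \eqref{eq:one_step} gives
\begin{equation}\label{eq:n_steps}
\gamma^N(P^*)^NV_0\;\le\;V_N\;\le\;\gamma^N(\max V_0)\,\one .
\end{equation}
Every row of $(P^*)^N$ puts weight at least $\omega$ on a state where $V_0$ is largest, so
\begin{equation}\label{eq:average}
(P^*)^NV_0\;\ge\;\bigl(\min V_0+\omega\,\spanv{V_0}\bigr)\one .
\end{equation}
Therefore $\spanv{V_N}\le\gamma^N\bigl(\max V_0-\min V_0-\omega\,\spanv{V_0}\bigr)=\gamma^N(1-\omega)\,\spanv{V_0}$.
\end{proof}

The same $\tau$ serves every block of $N$ steps, and \eqref{eq:one_step} gives $\spanv{V_{t+1}}\le\gamma\,\spanv{V_t}$ for the steps left over. Thus
\begin{equation}\label{eq:all_t}
\spanv{V_t}\le\gamma^t\tau^{\lfloor t/N\rfloor}\spanv{V_0}\qquad\text{for all } t\ge0,
\end{equation}
and the asymptotic rate is at most $\gamma\tau^{1/N}<\gamma$. The usual stopping argument \cite[Section 6.6]{puterman}, which we include, turns this into an iteration count. Write $\log^+x=\log\max\{1,x\}$.

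\begin{corollary}\label{cor:iterations}
Under Assumption \ref{ass:mixing}, standard VI with the span-based stopping criterion returns an $\epsilon$-optimal policy within
\[
N+1+\frac{\log^+\!\bigl(2\,\spanv{V_0}/(\epsilon(1-\gamma))\bigr)}{\log(1/\gamma)+\log(1/\tau)/N}
\]
iterations.
\end{corollary}

\begin{proof}
By \eqref{eq:all_t} and the triangle inequality, $\spanv{V_{kN+1}-V_{kN}}\le2(\gamma^N\tau)^k\spanv{V_0}$. Take the least $k\ge0$ for which the right side is at most $\epsilon(1-\gamma)$. The algorithm halts by time $kN+1$, which is within the stated bound.

Suppose it halts at time $t$ and returns $\pi$, and put $d=TV_t-V_t$. For any $U$ and $V$, the entries of $TU-TV$ lie between $\gamma\min(U-V)$ and $\gamma\max(U-V)$. Hence $\spanv{d}\le\gamma\,\spanv{V_t-V_{t-1}}\le\epsilon(1-\gamma)$. Every policy $\sigma$ satisfies
\[
V^\sigma-V_t=\sum_{k\ge0}(\gamma P^\sigma)^k\,\bigl[r^\sigma+\gamma P^\sigma V_t-V_t\bigr].
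\]
The bracket is at most $d$ for $\sigma=\pi^*$ and equals $d$ for $\sigma=\pi$. Subtracting,
\[
V^*-V^\pi\le\sum_{k\ge1}\gamma^k\bigl((P^*)^kd-(P^\pi)^kd\bigr)\le\frac{\gamma\,\spanv{d}}{1-\gamma}\,\one<\epsilon\one. \qedhere
\]
\end{proof}

If the original rewards lie in $[0,1]$ and the original iteration starts from zero, then $\spanv{V_0}\le1/(1-\gamma)$ after normalization. Apart from the term $N+1$, which comes from rounding to whole blocks and is suppressed in \cite{source}, the count is then the one announced there:
\[
\mathcal{O}\left(\frac{\log(1/\epsilon)+\log(1/(1-\gamma))}{\log(1/\gamma)+\log(1/\tau)/N}\right).
\]

A learning rate needs no separate analysis. It can be absorbed into the MDP, as in Schweitzer's aperiodicity transformation \cite{schweitzer}; see also \cite{aps}. Put
\[
\gamma_\alpha=1-\alpha+\alpha\gamma\in(0,1),\qquad P^*_\alpha=\frac{(1-\alpha)I+\alpha\gamma P^*}{\gamma_\alpha}.
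\]

\begin{corollary}\label{cor:rate}
If $P^*$ is irreducible and $\alpha\in(0,1)$, then $(P^*_\alpha)^{N_\alpha}$ is positive for some $N_\alpha\le n-1$. If $\omega_\alpha$ is the smallest entry of any such power, VI with learning rate $\alpha$ satisfies
\[
\spanv{V_{N_\alpha}}\le\gamma_\alpha^{N_\alpha}(1-\omega_\alpha)\,\spanv{V_0}.
\]
\end{corollary}

\begin{proof}
Under $P^*_\alpha$ every state has a self-loop and reaches every other state within $n-1$ steps, so $(P^*_\alpha)^{n-1}$ is positive. Let $e_s$ be the $s$-th unit row vector. The update with learning rate $\alpha$ is standard VI for the MDP with discount factor $\gamma_\alpha$, rewards $\alpha r^a$, and transitions $((1-\alpha)e_{\st(a)}+\alpha\gamma p^a)/\gamma_\alpha$. This MDP satisfies \eqref{eq:normal}, and in it $\pi^*$ has transition matrix $P^*_\alpha$. Apply Theorem \ref{thm:main}.
\end{proof}

This is Theorem 5.5 of \cite{source}, where the factor is written $\gamma^{N_\alpha}\tau_\alpha$.

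\section{Conclusion}

The faster-than-$\gamma$ convergence of Value Iteration follows from a one-sided comparison. After rescaling by $\gamma^{-t}$, the largest error never grows, while in $N$ steps the optimal policy lifts the smallest error by a fixed fraction of the span. The greedy policies and the action gap play no part in the argument.

\appendix

\section{Additional notes}

These notes compare constants. The proofs above do not depend on them.

\subsection{The Gap-Dependent Constant}\label{app:gap}

Let $\delta\ge0$ satisfy $r^b\le-\delta$ for all $b\notin\pi^*$. When the optimal policy is unique, one can take $\delta>0$. Put
\[
\theta_t=\min\Bigl\{1,\frac{\delta}{\gamma\,\spanv{V_t}}\Bigr\},
\]
with $\theta_t=1$ if $\spanv{V_t}=0$. The argument of \cite{source} yields the constant
\begin{equation}\label{eq:old}
1-n\omega\,\theta_0\theta_1\cdots\theta_{N-1}.
\end{equation}
The formula printed there numbers the steps from $1$ to $N$ and omits the minimum with $1$. The minimum is needed: these factors are lower bounds on weights in $[0,1]$, and without it the constant is negative for small spans.

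When the gap is small relative to the span, \eqref{eq:old} is close to $1$ and Theorem \ref{thm:main} is stronger. When the gap is large, \eqref{eq:old} equals $1-n\omega$. The next bound is at least as good as both in every case, because $1+(n-1)\theta_0\ge\max\{1,n\theta_0\}$. It rests on the familiar fact that VI follows $\pi^*$ once the span is small compared with the gap (see, for example, \cite{lee}). We apply this fact to a flattened vector lying above $V_0$.

\begin{theorem}\label{thm:gap}
Under Assumption \ref{ass:mixing}, standard VI satisfies
\[
\spanv{V_N}\le\gamma^N\bigl(1-\omega-(n-1)\omega\theta_0\bigr)\spanv{V_0}.
\]
\end{theorem}

\begin{proof}
Let $W_0=\theta_0V_0+(1-\theta_0)(\max V_0)\one$ and $W_{t+1}=\gamma P^*W_t$. Then $V_0\le W_0$, and $\gamma\,\spanv{W_t}\le\gamma\,\spanv{W_0}\le\delta$ for all $t$. For an action $b\notin\pi^*$ at a state $s$,
\[
r^b+\gamma p^bW_t\le-\delta+\gamma\max W_t\le\gamma\min W_t\le W_{t+1}(s).
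\]
So $TW_t=W_{t+1}$, and since $T$ preserves order, $V_N\le W_N$. Write $Q=(P^*)^N$. Together with the lower bound in \eqref{eq:n_steps}, this gives
\begin{equation}\label{eq:mix}
\gamma^{-N}\spanv{V_N}\le\max QW_0-\min QV_0=\theta_0\,\spanv{QV_0}+(1-\theta_0)\bigl(\max V_0-\min QV_0\bigr).
\end{equation}
The last bracket is at most $(1-\omega)\spanv{V_0}$ by \eqref{eq:average}. Subtracting $\omega$ from every entry of $Q$ shifts $QV_0$ by a constant vector and leaves a nonnegative matrix with row sums $1-n\omega$. Hence $\spanv{QV_0}\le(1-n\omega)\spanv{V_0}$. Substitute both bounds into \eqref{eq:mix}.
\end{proof}

\subsection{Sharpness of Theorem \ref{thm:main}}

No smaller function of $n$ and $\omega$ can replace $1-\omega$. Take $0<\omega\le1/n$, $P^*=(1-n\omega)I+\omega\one\one^{\top}$ and $N=1$, with reward $0$ on the actions of $\pi^*$. Add a single further action, a self-loop at state $1$ with reward $-\delta<0$. For $V_0=(1,0,\dots,0)^\top$ we get $V_1(1)\ge\gamma-\delta$ and $V_1(2)=\gamma\omega$. Thus $\spanv{V_1}\ge\gamma(1-\omega)-\delta$, where $\delta$ can be arbitrarily small.

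\subsection{Transient States}

Suppose, as in \cite{revisiting}, that $\pi^*$ is unique and that $P^*$ has a single recurrent class, which is aperiodic, but may also have transient states. The powers of $P^*$ converge to a matrix with equal rows, so some $Q=(P^*)^N$ has a positive column. Then $\beta=\sum_j\min_iQ(i,j)$ is positive. Subtracting from each column its minimum shows, as above, that $\spanv{QV_0}\le(1-\beta)\spanv{V_0}$. The derivation of \eqref{eq:mix} did not use irreducibility, and its last bracket is always at most $\spanv{V_0}$. Therefore
\[
\spanv{V_N}\le\gamma^N(1-\theta_0\beta)\,\spanv{V_0}.
\]

Here the dependence on $\delta/\spanv{V_0}$ cannot be removed. Take two states whose optimal actions have reward $0$ and lead to state $2$, and add a self-loop at state $1$ with reward $-\delta$. From $V_0=(c,0)^\top$ with $c>0$ we get $V_N(2)=0$ and $V_N(1)\ge\gamma^Nc-N\delta$. So $\spanv{V_N}/(\gamma^N\spanv{V_0})\to1$ as $\delta/c\to0$.

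\end{document}
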